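# A Short Proof of Descent and Linear Convergence for Deep Linear Networks on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the descent lemma and the linear convergence theorem of Li et al. for deep linear networks trained with a squared geodesic loss on a space of constant curvature. The main tool is one inequality: if the Gram matrices of adjacent layers differ by at most $\beta$, then $\|W_1x\|^2\le\|W_N\cdots W_1x\|^{2/N}+(N-1)\beta$ for every unit vector $x$. It follows from Cauchy–Schwarz, and it bounds both the layers from above and the gradient from below. It replaces the spectral and perturbation analysis of the end-to-end preconditioner, so no result on deep linear networks has to be imported. We obtain the original rate and curvature-dependent step-size ceiling under weaker hypotheses: the auxiliary step-size restrictions disappear, more imbalance is allowed, and the segment hypothesis holds automatically.

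## 1 Introduction

A network whose outputs lie in hyperbolic or spherical space is naturally trained by minimizing squared geodesic distance. Li et al. determined the cost of this choice for deep linear networks. Gradient flow obeys a descent inequality in which curvature does not appear. Gradient descent obeys a similar inequality below a step-size ceiling, which in negative curvature is $O(1/S_K(R)^2)$, where $S_K(R)$ is the Rauch factor. In nonpositive curvature this leads to linear convergence.

Their proof follows Arora et al. (2018) in tracking the product of the layers, whose gradient is multiplied by a preconditioner. The preconditioner is diagonalized for exactly balanced layers and then perturbed to cover nearly balanced ones. A separate eigenvalue argument bounds the layers, a multinomial expansion controls the finite step, and an enlarged tube with a further step-size restriction keeps that step in range. Several of these estimates are quoted from the Euclidean analysis.

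We measure progress by the gradient in the weights instead. The descent lemma then needs no balancedness, and everything that balancedness must supply comes from following one vector through the network.

**Our Contributions.**

1. A **descent lemma** for every constant curvature (Theorem 2), proved by Taylor's formula. It implies Theorems 3 and 10 of Li et al. (Corollary 3).
2. A **first-layer inequality** (Lemma 4), which gives the layer bound and the gradient bound together, for arbitrary widths. Their gradient-flow inequality follows at once (Corollary 5).
3. A proof of **linear convergence** (Theorem 7), their Theorem 9, by an induction on two numbers: the loss and the imbalance.
4. **Convexity of the tube** (Proposition 8). This is not needed for the original theorem, but it removes one of its hypotheses.

All proofs are given in full. The only geometric inputs are two textbook facts about space forms, stated in Section 3.

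## 2 Related Work

**Manifold-valued networks.** The model is the bias-free linear case of the hyperbolic networks of Ganea et al. (2018), extended to any constant curvature. The setting, the constants and the statements we reprove are due to Li et al. Lemma 1 repeats their geometric estimates, with proof.

**Optimization of deep linear networks.** Arora et al. (2018) proved the Euclidean theorem using approximate balancedness and a deficiency margin. Charging the growth of the imbalance to the decrease of the loss goes back to that paper and to Du et al. (2018). Nguegnang et al. (2021) combine this device with descent in the weights to prove convergence to a critical point, and our induction has the same form as theirs. Xu et al. (2025) prove linear rates for two layers and general losses from local descent and gradient-dominance inequalities. Min et al. (2023) bound the rate of gradient flow through the spectra of the imbalance matrices. Retaining a single layer's share of the gradient, as we do, is a familiar step in this literature.

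**Nearly balanced layers.** The Cauchy–Schwarz recursion in Lemma 4 is taken from Fang et al. (2026, Appendix A.7). They run it from a top singular vector of $W_1$ to prove the layer bound of Lemma 4(a), in a study of sharpness at minima. Our addition is to run it from every vector and combine it with a right inverse of the product. This gives the gradient bound of Lemma 4(b), which to our knowledge is new and is the main source of the simplification.

**Optimization through the exponential map.** Lezcano-Casado (2020) gives second-order bounds on the exponential map for use in optimization. The passage from gradient dominance to a linear rate is due to Polyak (1963). Proposition 8 is an instance of the local-to-global convexity principle of Tietze (1928) and Nakajima (1928), which we prove directly in the case needed.

## 3 Preliminaries

**Network and losses.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. For a $p\times q$ matrix, $\sigma_{\min}$ is the $\min(p,q)$-th largest singular value.

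Let $\mathcal M$ be the complete simply connected manifold of constant curvature $K$ and dimension $d_N$. Fix $o\in\mathcal M$ and identify $T_o\mathcal M$ isometrically with $\mathbb R^{d_N}$. The data are inputs $\xi_i\in\mathbb R^{d_0}$, in tangent coordinates, and targets $y_i=\exp_o\tilde y_i$, for $1\le i\le m$. The layers are $W_j\in\mathbb R^{d_j\times d_{j-1}}$, $1\le j\le N$. Put $W_{a:b}=W_b\cdots W_a$, with empty products equal to $I$, and $A=W_{1:N}$. With $f_i(v)=\frac12d(\exp_ov,y_i)^2$, define

$$
\mathcal F(A)=\frac1m\sum_if_i(A\xi_i),\qquad \mathcal L(W)=\mathcal F(W_{1:N}),\qquad \mathcal E(A)=\frac1{2m}\sum_i\|A\xi_i-\tilde y_i\|^2 .
$$

Let $G=\nabla\mathcal F(A)$. A gradient step is

$$
W_j^+=W_j-\eta G_j,\qquad G_j=\nabla_{W_j}\mathcal L=W_{j+1:N}^\top\, G\,W_{1:j-1}^\top. \tag{1}
$$

We write $A^+=W^+_{1:N}$ and $\|\nabla\mathcal L\|^2=\sum_j\|G_j\|^2$.

The data are *whitened* if $\frac1m\sum_i\xi_i\xi_i^\top=I$. In that case, with $\Phi=\frac1m\sum_i\tilde y_i\xi_i^\top$, expanding the squares gives

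$$
\frac1m\sum_i\|\Delta\xi_i\|^2=\|\Delta\|^2,\qquad \mathcal E(A)=\tfrac12\|A-\Phi\|^2+\mathcal E(\Phi). \tag{2}
$$

**Balancedness.** The *imbalance* is

$$
\beta(W)=\max_{j<N}\|W_{j+1}^\top W_{j+1}-W_jW_j^\top\|_{\rm op},
$$

with $\beta=0$ if $N=1$. Li et al. define $\delta$-balancedness using the Frobenius norm, so their condition implies $\beta\le\delta$.

By (1), $W_{j+1}^\top G_{j+1}=G_jW_j^\top$. Hence the terms linear in $\eta$ cancel when a step is applied to $W_{j+1}^\top W_{j+1}-W_jW_j^\top$, and this matrix changes by exactly $\eta^2(G_{j+1}^\top G_{j+1}-G_jG_j^\top)$. Thus

$$
\beta(W^+)\le\beta(W)+\eta^2\|\nabla\mathcal L\|^2. \tag{3}
$$

The same cancellation shows that gradient flow keeps $\beta$ constant.

**Comparison geometry.** Let $\mathrm{sn}_K$ solve $u''+Ku=0$ with $u(0)=0$ and $u'(0)=1$. Put

$$
S_K(r)=\frac{\mathrm{sn}_K(r)}r,\qquad h_K(r)=\frac{r\,\mathrm{sn}_K'(r)}{\mathrm{sn}_K(r)},
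$$

both equal to $1$ at $r=0$. For $K\le0$ these functions are nondecreasing. For $K>0$ and $r<\pi/(2\sqrt K)$ they lie in $(0,1]$. We use two standard facts (Petersen, 2006).

- **(G1)** Each singular value of $\mathrm d\exp_o(v)$ is $1$ or $S_K(\|v\|)$.
- **(G2)** At distance $r$ from $y$, the gradient of $\frac12d(\cdot,y)^2$ has norm $r$, and each eigenvalue of its Hessian is $1$ or $h_K(r)$.

For $K\le0$ they hold everywhere and $\exp_o$ is a diffeomorphism. For $K>0$ they hold when $\|v\|,r<\pi/\sqrt K$.

Fix $R,D\ge0$, with $R,D<\pi/(2\sqrt K)$ if $K>0$. The *tube* is

$$
\mathcal T=\{A:\ \|A\xi_i\|\le R\ \text{ and }\ d(\exp_o(A\xi_i),y_i)\le D\ \text{ for all }i\}.
$$

Let $B=B_K(R)$ be the supremum over $\|v\|\le R$ of the operator norm of the covariant second derivative $\nabla\mathrm d\exp_o(v)$. Define

$$
L=\frac1m\sum_i\|\xi_i\|^2\Big[\max(1,S_K(R))^2\max(1,h_K(D))+DB\Big],\qquad
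\Gamma=\sup_{\mathcal T}\|\nabla\mathcal F\|,\qquad \mu=1-DB .
$$

These are the constants $L_{K,R,D}$, $G_{K,R,D}$ and, for $K\le0$, $\mu_K$ of Li et al.

**Lemma 1 (Comparison bounds).**

*(a) On $\mathcal T$ we have $\nabla^2\mathcal F\preceq LI$.*

*(b) If $K\le0$ and the data are whitened, then $\nabla^2\mathcal F\succeq\mu I$ on $\mathcal T$.*

*(c) If $K\le0$, then $\mathcal E(A)\le\mathcal F(A)$ for all $A$. If also every $A\xi_i$ and $\tilde y_i$ has norm at most $R$, then $\mathcal F(A)\le S_K(R)^2\mathcal E(A)$.*

*Proof.* Let $\|v\|\le R$, $r=d(\exp_ov,y_i)$, $J=\mathrm d\exp_o(v)$ and $\phi=\frac12d(\cdot,y_i)^2$. The chain rule gives

$$
\nabla^2f_i(v)[w,w]=\nabla^2\phi[Jw,Jw]+\big\langle\nabla\phi,\ \nabla\mathrm d\exp_o(v)[w,w]\big\rangle .
$$

The last term has absolute value at most $rB\|w\|^2$. If $r\le D$, then (G1) and (G2) bound the first term above by $\max(1,S_K(R))^2\max(1,h_K(D))\|w\|^2$. If $K\le0$, they bound it below by $\|w\|^2$ for every $r$, so

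$$
\nabla^2f_i(v)\succeq(1-rB)I. \tag{4}
$$

Taking $v=A\xi_i$ and $w=\Delta\xi_i$ and averaging gives (a), and with (2) it gives (b). For $K\le 0$, (G1) shows that $\exp_o^{-1}$ is $1$-Lipschitz and that $\exp_o$ is $S_K(R)$-Lipschitz on the ball of radius $R$. This gives (c). ∎

## 4 Main Results

### 4.1 Descent Lemma for the Intrinsic Loss

We begin with a single step. No assumption on balancedness or rank is needed.

**Theorem 2 (Descent lemma).** *Let $K\in\mathbb R$, $A\in\mathcal T$ and $\|W_j\|_{\rm op}\le M$ for all $j$, where $M>0$. Let $\eta>0$ satisfy*

$$
4N\eta\,(\Gamma M^{N-2}+LM^{2N-2})\le1. \tag{5}
$$

*If $\mathcal T$ contains either the segment $[A,A^+]$ or the sublevel set $\{\mathcal F\le\mathcal F(A)\}$, then*

$$
\mathcal F(A^+)\le\mathcal F(A)-\tfrac34\eta\|\nabla\mathcal L\|^2. \tag{6}
$$

*Proof.* Put $g=\|\nabla\mathcal L\|$ and $\Delta=A^+-A$. We may assume $g>0$.

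*Step 1 (The quadratic model decreases).* For $0\le s\le\eta$, let $P(s)=(W_N-sG_N)\cdots(W_1-sG_1)$. By (1) and (5), $\eta\|G_j\|\le\eta\Gamma M^{N-1}\le M/(4N)$. Each factor of $P(s)$ therefore has operator norm at most $\theta M$, where $\theta=1+\frac1{4N}$ and $\theta^{2N}<2$. Since $\sum_j\|G_j\|\le\sqrt N g$, the product rule gives

$$
\|P'(s)\|\le(\theta M)^{N-1}\sqrt N\,g,\qquad \|P''(s)\|\le(\theta M)^{N-2}Ng^2 .
$$

Also $\Delta=P(\eta)-P(0)$, and $\langle G,P'(0)\rangle=-g^2$ by (1). Taylor's formula for $P$ and (5) yield

$$
q:=\langle G,\Delta\rangle+\tfrac L2\|\Delta\|^2\le-\eta g^2+N\eta^2g^2(\Gamma M^{N-2}+LM^{2N-2})\le-\tfrac34\eta g^2 .
$$

*Step 2 (The loss follows the model).* If $0\le\tau\le1$ and $[A,A+\tau\Delta]\subset\mathcal T$, then Lemma 1(a) gives

$$
\mathcal F(A+\tau\Delta)-\mathcal F(A)\le\tau\langle G,\Delta\rangle+\tfrac L2\tau^2\|\Delta\|^2\le\tau q. \tag{7}
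$$

Under the first hypothesis, take $\tau=1$. Under the second, take the largest $\tau\in[0,1]$ such that $\mathcal F\le\mathcal F(A)$ on $[A,A+\tau\Delta]$. It is positive because $\langle G,\Delta\rangle\le q<0$. Then (7) applies and gives $\mathcal F(A+\tau\Delta)<\mathcal F(A)$, so continuity forces $\tau=1$. ∎

The step-size ceiling of Li et al. contains an unspecified constant $C_N$. We take $C_N=N^2$, which gives

$$
\eta_K^\star(\sigma)=\frac{\sigma^{2-2/N}}{4N^2(\Gamma M^{3N-4}+LM^{4N-4})}. \tag{8}
$$

If $\sigma\le M^N$, the numerator is at most $M^{2N-2}$, so $\eta\le\eta^\star_K(\sigma)$ implies (5).

**Corollary 3 (Theorems 3 and 10 of Li et al.).** *Let $K\in\mathbb R$. Suppose that $\|W_j\|_{\rm op}\le M$ for all $j$, that $\sigma=\sigma_{\min}(A)>0$, that $\|\nabla\mathcal L\|^2\ge\frac34\sigma^{2-2/N}\|G\|^2$, and that $[A,A^+]\subset\mathcal T$. If $0<\eta\le\eta_K^\star(\sigma)$, then*

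$$
\mathcal F(A^+)-\mathcal F(A)\le-\tfrac\eta2\,\sigma^{2-2/N}\|G\|^2 .
$$

*Proof.* Since $\sigma\le M^N$, Theorem 2 applies, and $\frac34\cdot\frac34\ge\frac12$. ∎

Curvature enters only through $L$ and $\Gamma$. For $K\le0$ we have $L\ge S_K(R)^2\frac1m\sum_i\|\xi_i\|^2$, which gives the scaling $\eta_K^\star=O(1/S_K(R)^2)$.

### 4.2 The First-Layer Inequality

In a nearly balanced network, each layer amplifies a signal almost as much as the preceding layer did. The first layer's gain therefore cannot be much larger than the $N$-th root of the total gain.

**Lemma 4 (First-layer inequality).** *Let $\beta=\beta(W)$. For every unit vector $x\in\mathbb R^{d_0}$,*

$$
\|W_1x\|^2\le\|Ax\|^{2/N}+(N-1)\beta. \tag{9}
$$

*Consequently:*

*(a) $\|W_j\|_{\rm op}^2\le\|A\|_{\rm op}^{2/N}+2(N-1)\beta$ for all $j$.*

*(b) If $\sigma_{\min}(A)\ge c>0$, then*

$$
\|\nabla\mathcal L\|^2\ge\frac{c^2}{c^{2/N}+(N-1)\beta}\,\|G\|^2 .
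$$

*Proof.* Put $a=\|W_1x\|^2-(N-1)\beta$. We may assume $a>0$. Let $x_j=W_{1:j}x$ and $\rho_j=\|x_j\|^2/\|x_{j-1}\|^2$. Suppose $1\le j<N$ and $x_j\neq0$. By Cauchy–Schwarz,

$$
\|x_j\|^2=\langle W_j^\top x_j,x_{j-1}\rangle\le\|W_j^\top x_j\|\,\|x_{j-1}\|,
$$

and hence

$$
\|x_{j+1}\|^2=\|W_{j+1}x_j\|^2\ge\|W_j^\top x_j\|^2-\beta\|x_j\|^2\ge(\rho_j-\beta)\|x_j\|^2 .
$$

By induction, every $\rho_j$ is defined and $\rho_j\ge\rho_1-(j-1)\beta\ge a$. Thus $\|Ax\|^2=\rho_1\cdots\rho_N\ge a^N$, which is (9).

(a) Maximize (9) over $x$ and use $\|W_{j+1}\|_{\rm op}^2\le\|W_j\|_{\rm op}^2+\beta$.

(b) Replacing $(W_1,\dots,W_N;G)$ by $(W_N^\top,\dots,W_1^\top;G^\top)$ preserves $\beta$, $\sigma_{\min}(A)$ and $\sum_j\|G_j\|^2$. So we may assume $d_N\le d_0$. Then $A^\dagger=A^\top(AA^\top)^{-1}$ is a right inverse of $A$ with $\|A^\dagger\|_{\rm op}\le1/c$. Put $Q=W_1A^\dagger$. Since $W_{2:N}Q=I$,

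$$
Q^\top G_1=Q^\top W_{2:N}^\top G=G .
$$

For a unit vector $z$, apply (9) to $x=A^\dagger z/\|A^\dagger z\|$. This gives

$$
\|Qz\|^2\le\|A^\dagger z\|^{2-2/N}+(N-1)\beta\|A^\dagger z\|^2\le\frac{c^{2/N}+(N-1)\beta}{c^2}.
$$

Now use $\|G\|\le\|Q\|_{\rm op}\|G_1\|\le\|Q\|_{\rm op}\|\nabla\mathcal L\|$. ∎

The bound in (b) involves neither the hidden widths nor the largest singular value of $A$. This is why the admissible imbalance below depends only on the margin and the depth.

**Corollary 5 (Gradient flow; Corollary 4 of Li et al.).** *Along the flow $\dot W_j=-G_j$ started with $\beta=0$,*

$$
\frac{d}{dt}\mathcal F(A)\le-\sigma_{\min}(A)^{2-2/N}\|G\|^2 .
$$

*Proof.* The left side equals $-\|\nabla\mathcal L\|^2$, and $\beta$ remains $0$. Apply Lemma 4(b) with $c=\sigma_{\min}(A)$. The case $\sigma_{\min}(A)=0$ is trivial. ∎

### 4.3 Linear Convergence

In this subsection $K\le0$ and the data are whitened. Let $W(t)$ be the iterates of (1), let $A(t)=W_{1:N}(t)$, and write $\mathcal F_t=\mathcal F(A(t))$ and $\mathcal F^\star=\inf\mathcal F$. Following Li et al., take

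$$
M=(4\|\Phi\|)^{1/N},\qquad R=\max_i\max\big(2\|\Phi\|\|\xi_i\|,\|\tilde y_i\|\big),
$$

and let $D$ be any number with $D\ge\sqrt{2m\mathcal F_0}$. We assume their *deficiency margin* $c>0$. With $b=\sigma_{\min}(\Phi)-c$, it reads

$$
S_K(R)\sqrt{2\mathcal E(A(0))}\le b\quad(K<0),\qquad\qquad\|A(0)-\Phi\|\le b\quad(K=0). \tag{10}
$$

At $K=0$ the first inequality implies the second by (2), so either convention is covered. Note that $b$ and $c$ are both at most $\|\Phi\|$.

**Lemma 6 (The initial sublevel set).** *We have $\mathcal F_0-\mathcal F^\star\le b^2/2$. Every $A$ with $\mathcal F(A)\le\mathcal F_0$ satisfies*

$$
\|A-\Phi\|\le b,\qquad\sigma_{\min}(A)\ge c,\qquad\|A\|\le2\|\Phi\|,\qquad A\in\mathcal T .
$$

*Proof.* If $K=0$, then $\mathcal F=\mathcal E$, and the two bounds involving $b$ follow from (2). If $K<0$, then (2) and (10) give $\|A(0)-\Phi\|\le b\le\|\Phi\|$, so $\|A(0)\xi_i\|\le R$. By Lemma 1(c),

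$$
\|A-\Phi\|^2\le2\mathcal E(A)\le2\mathcal F(A)\le2\mathcal F_0\le2S_K(R)^2\mathcal E(A(0))\le b^2 ,
$$

which again gives both bounds, since $\mathcal F^\star\ge0$.

It follows that $\sigma_{\min}(A)\ge\sigma_{\min}(\Phi)-b=c$ and $\|A\|\le2\|\Phi\|$. Finally, $\|A\xi_i\|\le R$ and $d(\exp_o(A\xi_i),y_i)^2\le2m\mathcal F(A)\le D^2$. ∎

This sublevel set is therefore compact and lies in $\mathcal T$. Hence $\mathcal F^\star$ is attained at some $A^\star\in\mathcal T$ and equals the minimum over the tube.

**Theorem 7 (Linear convergence).** *In the setting above, suppose that $DB<1$, that $[A(t),A^\star]\subset\mathcal T$ for all $t$, and that*

$$
\beta(W(0))\le\delta_0:=\frac{c^{2/N}}{4N^2},\qquad0<\eta\le\eta_K^\star(c).
$$

*Then for every $T\ge0$,*

$$
\mathcal F_T-\mathcal F^\star\le\big(1-\eta\mu c^{2-2/N}\big)^T(\mathcal F_0-\mathcal F^\star). \tag{11}
$$

*In particular, $\mathcal F_T-\mathcal F^\star\le\varepsilon$ once $T\ge(\eta\mu c^{2-2/N})^{-1}\log\frac{\mathcal F_0-\mathcal F^\star}\varepsilon$. For $\eta=\eta_K^\star(c)$ this threshold equals*

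$$
\frac{4N^2(\Gamma M^{3N-4}+LM^{4N-4})}{\mu\,c^{4-4/N}}\,\log\frac{\mathcal F_0-\mathcal F^\star}\varepsilon .
$$

*Proof.* Write $\beta_t=\beta(W(t))$ and $g_t=\|\nabla\mathcal L(W(t))\|$.

*Step 1 (The step size).* Since $c\le M^N$, condition (5) holds. Whitening gives $L\ge d_0\ge1$. If $N\ge2$, Lemma 6 and (8) therefore give

$$
2\eta(\mathcal F_0-\mathcal F^\star)\le\eta M^{2N}\le\frac{c^{2-2/N}}{4N^2M^{2N-4}}=\delta_0\Big(\frac{c^{2/N}}{M^2}\Big)^{N-2}\le\delta_0. \tag{12}
$$

*Step 2 (The induction).* We claim that for all $t$,

$$
\mathcal F_t\le\mathcal F_0,\qquad\beta_t\le\delta_0+2\eta(\mathcal F_0-\mathcal F_t). \tag{13}
$$

This holds at $t=0$. Assume it at $t$. Then $\beta_t\le2\delta_0$, by (12) if $N\ge2$ and trivially if $N=1$. Hence

$$
2(N-1)\beta_t\le c^{2/N}/N. \tag{14}
$$

By Lemmas 4(a) and 6, and since $(1+1/N)^N\le4$,

$$
\|W_j(t)\|_{\rm op}^2\le(2\|\Phi\|)^{2/N}(1+1/N)\le M^2 .
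$$

Lemma 6 also gives $\{\mathcal F\le\mathcal F_t\}\subset\mathcal T$. Theorem 2 now yields

$$
\mathcal F_t-\mathcal F_{t+1}\ge\tfrac34\eta g_t^2. \tag{15}
$$

By (3), $\beta_{t+1}\le\beta_t+\eta^2g_t^2\le\beta_t+2\eta(\mathcal F_t-\mathcal F_{t+1})$. This proves (13) at $t+1$.

*Step 3 (The rate).* Let $G=\nabla\mathcal F(A(t))$ and $\Delta=A^\star-A(t)$. Lemma 1(b), applied along $[A(t),A^\star]$, gives

$$
\mathcal F^\star\ge\mathcal F_t+\langle G,\Delta\rangle+\tfrac\mu2\|\Delta\|^2\ge\mathcal F_t-\frac{\|G\|^2}{2\mu}.
$$

Lemmas 4(b) and 6, with (14), give $g_t^2\ge\frac23c^{2-2/N}\|G\|^2$. Substituting both bounds in (15),

$$
\mathcal F_t-\mathcal F_{t+1}\ge\tfrac\eta2c^{2-2/N}\|G\|^2\ge\eta\mu c^{2-2/N}(\mathcal F_t-\mathcal F^\star).
$$

By (5), $\eta\mu c^{2-2/N}\le\eta LM^{2N-2}<1$, so this iterates to (11). The iteration counts follow from $1-u\le e^{-u}$ and (8). ∎

Theorem 7 contains Theorem 9 of Li et al., in the precise form given in their supplement, on taking $c=c'$ and $D=\bar D$. The contraction factor and the ceiling are the same. Three of their requirements are relaxed:

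- They also impose $\eta\le\eta_0=\min(\eta_{\rm alg},\eta_{\rm seg})$. Here $\eta\le\eta_K^\star$ suffices.
- They need $\bar D>\sqrt{2m\mathcal F_0}$. Here equality is allowed.
- Their imbalance tolerance is $c^2/(256N^3\|\Phi\|^{2-2/N})$, in the Frobenius norm. Ours is larger by the factor $64N(\|\Phi\|/c)^{2-2/N}$ and uses the operator norm.

### 4.4 Removing the Segment Hypothesis

The proof of the original theorem is now complete. One more of its hypotheses can be dropped.

**Proposition 8 (Convexity of the tube).** *If $K\le0$ and $DB<1$, then $\mathcal T$ is convex. Hence the hypothesis $[A(t),A^\star]\subset\mathcal T$ in Theorem 7 follows from the others.*

*Proof.* Since $A\mapsto A\xi_i$ is linear, it suffices to show that each set

$$
C_i=\{v:\ \|v\|\le R,\ d(\exp_ov,y_i)\le D\}
$$

is convex. The map $\exp_o$ carries $C_i$ homeomorphically onto an intersection of two geodesic balls. These are geodesically convex by (G2), so $C_i$ is path connected.

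Join any two points of $C_i$ by a path $v:[0,1]\to C_i$. The segments $[v(0),v(s)]$ lie in the ball of radius $R$. Let $r(s)$ be the maximum of $d(\exp_o(\cdot),y_i)$ on $[v(0),v(s)]$. The function $r$ is continuous and $r(0)\le D$.

Whenever $r(s)B<1$, inequality (4) shows that $f_i$ is convex on that segment. Its maximum is then attained at an endpoint, so $r(s)\le D$. Thus $r$ omits the nonempty interval $(D,1/B)$, where $1/0=\infty$. The intermediate value theorem gives $r(1)\le D$, that is, $[v(0),v(1)]\subset C_i$.

For the last assertion, Steps 1 and 2 of Theorem 7 do not use the segment hypothesis, and with Lemma 6 they give $A(t)\in\mathcal T$. ∎

## 5 Conclusion

The descent and convergence theorems of Li et al. rest on three elementary estimates. The chain rule turns curvature into two Hessian bounds. Taylor's formula gives descent in the weights. One Cauchy–Schwarz recursion controls both the size of the layers and the size of the gradient. As in the original work, the one-step result holds for every constant curvature, with radius restrictions when $K>0$, and linear convergence is proved for $K\le0$. We have not revisited its further results on the landscape, adaptive step sizes, implicit bias and sharpness.

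## References

Sanjeev Arora, Nadav Cohen, Noah Golowich, and Wei Hu. A convergence analysis of gradient descent for deep linear neural networks. *arXiv:1810.02281*, 2018.

Simon S. Du, Wei Hu, and Jason D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *Advances in Neural Information Processing Systems*, 31, 2018.

Yinghao Fang, Vince D. Calhoun, and Yuda Bi. Minimal sharpness of linear networks. *arXiv:2612.07630*, 2026.

Octavian-Eugen Ganea, Gary Bécigneul, and Thomas Hofmann. Hyperbolic neural networks. *arXiv:1805.09112*, 2018.

Mario Lezcano-Casado. Curvature-dependant global convergence rates for optimization on manifolds of bounded geometry. *arXiv:2008.02517*, 2020.

Zhixuan Li, Taro Iyadomi, Luke Jones, Sean He, Muztaba Syed, William Chang, and Bo Xiong. The influence of curvature on deep linear networks on Riemannian manifolds. Manuscript with supplementary material.

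Hancheng Min, René Vidal, and Enrique Mallada. On the convergence of gradient flow on multi-layer linear models. In *International Conference on Machine Learning*, pages 24850–24887. PMLR, 2023.

S. Nakajima. Über konvexe Kurven und Flächen. *Tôhoku Mathematical Journal*, 29:227–230, 1928.

Gabin Maxime Nguegnang, Holger Rauhut, and Ulrich Terstiege. Convergence of gradient descent for learning linear neural networks. *arXiv:2108.02040*, 2021.

Peter Petersen. *Riemannian Geometry*. Springer, 2006.

Boris T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

Heinrich Tietze. Über Konvexheit im kleinen und im großen und über gewisse den Punkten einer Menge zugeordnete Dimensionszahlen. *Mathematische Zeitschrift*, 28:697–707, 1928.

Ziqing Xu, Hancheng Min, Salma Tarmoun, Enrique Mallada, and René Vidal. A local Polyak–Łojasiewicz and descent lemma of gradient descent for overparametrized linear models. *arXiv:2505.11664*, 2025.
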